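# Basic solutions and the volume of approximate solution sets of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an $m\times n$ matrix $A$ of rank $n$ and a vector $t$ of tolerances, let
$$P(A,b,t)=\{x:\ |Ax-b|\le t\ \text{ componentwise}\}.$$
A **basic solution** of $Ax=b$ solves a nonsingular $n\times n$ subsystem, and its residual is a **basic residual**. Main results:

(a) Let $Ax=b$ and $A'x=b'$ be real $m\times n$ systems of rank $n$ whose nonsingular $n\times n$ subsystems occupy the same sets of rows. Then $\operatorname{vol}P(A',b',t)\le\operatorname{vol}P(A,b,t)$ for all $t$ if and only if each maximal minor of $A$, and each component of each basic residual of $Ax=b$, is at most its primed counterpart in absolute value. A determinantal form of this criterion needs no assumption on the row sets.

(b) For $A=A'$ the criterion also holds over $\mathbb C$. The case of one unknown is the Bezdek–Connelly theorem on intersections of discs.

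(c) Over both fields, if $P(A,b,t)$ has positive volume then its centroid is a convex combination of the basic solutions.

(d) For fixed real $A$ and nonempty $P(A,b,t)$, the $n$th root of the volume is isotone and concave in the slacks of the solvability conditions.

**Key words:** Linear equations. Basic solutions. Maximal minors. Sections of boxes. Kneser–Poulsen inequalities.

## 0 Notation

**0.1** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\kappa=\dim_{\mathbb R}\mathbb F$. Volume in $\mathbb F^n$ is Lebesgue measure on $\mathbb R^{\kappa n}$. We write $\mathbb F^{m\times n}_r$ for the $m\times n$ matrices of rank $r$, $\mathcal D_m$ for the positive diagonal matrices, and $Q_{k,m}$ for the $k$-element subsets of $\{1,\dots,m\}$. The rows of $A$ are $a_1,\dots,a_m$. Row and column submatrices are denoted $A_{I*}$ and $A_{*J}$.

**0.2** For vectors, $|u|$, $|u|^2$ and inequalities are meant componentwise. We put $\mathbf 1=(1,\dots,1)^T$ and $\Pi_I(u)=\prod_{i\in I}u_i$.

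**0.3** For $A\in\mathbb F^{m\times n}_n$ and $b\in\mathbb F^m$ let
$$\delta_I=|\det A_{I*}|\quad(I\in Q_{n,m}),\qquad \Delta_K=|\det (A,b)_{K*}|\quad(K\in Q_{n+1,m}),$$
and $\mathcal I=\{I:\delta_I>0\}$. For $I\in\mathcal I$, the **basic solution** is $x^I=A_{I*}^{-1}b_I$ and the **basic residual** is $r^I=Ax^I-b$. Let $\mathcal C=\operatorname{conv}\{x^I:I\in\mathcal I\}$. Subtracting $Ax$ from the last column of $(A,b)$ and expanding gives
$$\Delta_K\le\sum_{i\in K}\delta_{K\setminus\{i\}}\,|a_ix-b_i|\quad\text{for all }x,\tag{0.1}$$
$$\Delta_{I\cup\{j\}}=\delta_I\,|r^I_j|\quad\text{for }I\in\mathcal I,\ j\notin I.\tag{0.2}$$
Primes mark the same objects for a second system $A'x=b'$.

**0.4** For $t\in\mathbb R^m$ let
$$P(A,b,t)=\{x\in\mathbb F^n:|Ax-b|\le t\},\qquad V(A,b,t)=\operatorname{vol}P(A,b,t).$$
The set is compact, and is empty if some $t_i<0$. Note that $V(A,b,t+\varepsilon\mathbf 1)\to V(A,b,t)$ as $\varepsilon\downarrow0$. Also, $V(A,0,t)$ is continuous in $A\in\mathbb F_n^{m\times n}$ and $t>0$.

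**0.5** A **separable weight** is a function $\rho(u)=\prod_i\rho_i(u_i)$ on $\mathbb R^m_+$, with each $\rho_i:[0,\infty)\to[0,\infty)$ nonincreasing. It can be written as
$$\rho(u)=\int_{(0,\infty)^m}1_{B_h}(u)\,dh,\qquad B_h=\{u\ge0:\rho_i(u_i)>h_i\text{ for all }i\}.\tag{0.3}$$
Each nonempty $B_h$ is the union of an increasing sequence of boxes $\{u:0\le u\le t\}$.

## 1 Introduction

Let $A\in\mathbb F^{m\times n}_n$ and $b\in\mathbb F^m$. When
$$Ax=b\tag{1.1}$$
cannot be solved exactly, one may minimize a norm of the residual. One may also prescribe a tolerance for each equation and accept every point of $P(A,b,t)$. For least squares, the basic subsystems determine everything.

**Lemma 1.1** (Jacobi [15]; see also [2], [4]) Let $D=\operatorname{diag}(d)\in\mathcal D_m$ and $g=\det(A^*DA)$. Let $x_D$ minimize $\|D^{1/2}(Ax-b)\|_2^2$, and let $q(b)$ be the minimum. Then
$$g=\sum_{I\in\mathcal I}\Pi_I(d)\,\delta_I^2,\qquad x_D=\frac1g\sum_{I\in\mathcal I}\Pi_I(d)\,\delta_I^2\,x^I,\qquad q(b)=\frac1g\sum_{K}\Pi_K(d)\,\Delta_K^2.\tag{1.2}$$

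Over either field these follow from the Cauchy–Binet formula, applied to $g$, to Cramer's rule for the normal equations, and to $g\,q(b)=\det\big((A,b)^*D(A,b)\big)$.

In particular $x_D\in\mathcal C$. For real data, Ben-Tal and Teboulle [3] showed that $\mathcal C$ contains the minimizers of every strictly isotone function of $|Ax-b|$. Miao and Ben-Israel [19] treated minimum norm solutions and arbitrary rank. They also found that, as $M$ ranges over $\mathcal D_m$, the minimizers of $\|M(Ax-b)\|_p$ fill a set that does not depend on $p\in(1,\infty)$.

These results locate single points. We ask whether the basic subsystems also govern the size and position of the whole set $P(A,b,t)$. Every real convex polytope has this form, and its combinatorial type changes with the data.

If the tolerances $t_i$, $i\in I$, shrink to zero for some $I\in\mathcal I$, the volume detects only $\delta_I$ and $|r^I|$. This gives finitely many necessary conditions for one system to have larger volumes than another at all tolerances. Our main result is that, for real systems, these conditions are sufficient. The plan is as follows.

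- In § 2 we compare two real systems of full column-rank (Theorem 2.2). The essential case is $b=b'=0$: the volume of $\{x:|Ax|\le t\}$ is a nonincreasing function of the absolute maximal minors of $A$ (Theorem 2.1). For fixed $A$ we also obtain a concavity theorem (Theorem 2.3).
- In § 3 we extend (1.2) to integral identities over both fields. They give the comparison for complex systems with a common matrix (Theorem 3.1), and a version of Jacobi's formula for the centroid of $P(A,b,t)$ (Theorem 3.2). We do not settle the comparison of two different complex matrices.
- In § 4 we translate the comparison and centroid theorems to full row-rank, where they concern linear images of independent random variables.

Several special cases follow from earlier work. Theorem 2.1 follows for $m=n+1$ from Busemann's theorem [8], and for $n=2$ from an area formula of Burago and Ivanov [7]. When $A'$ is a row scaling of $A$, it follows from the cone-volume inequalities in [14]. Its $\ell_p$ version for $p\le2$ follows from (1.2) by Gaussian mixtures, as used in [11]. Theorem 2.2 with $A=A'$ and $b=\theta b'$, $|\theta|\le1$, is an instance of Anderson's theorem [1]. Theorem 3.1 for $n=1$ is the planar Kneser–Poulsen theorem for intersections, due to Bezdek and Connelly [5]. We know of no earlier proof of the general statements.

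Two ideas are borrowed. In § 2 we take two copies of an extremizer and pass to their sum and difference, as in Lieb [17]. In § 3 we add two real dimensions to each residual, as in [5] and in the dimensional reduction of Brydges and Imbrie [6], which Helmuth [13] extended to central hyperplane arrangements.

## 2 A is real, of full column-rank

In this section $A,A'\in\mathbb R^{m\times n}_n$ and $b,b'\in\mathbb R^m$.

**Lemma 2.1** For every $t\in\mathbb R^m$,
$$V(A,b,t)^2=2^n\int_{\mathbb R^n}V(A,b,t-|Av|)\,dv,\tag{2.1}$$
$$\int_{\mathbb R^n}V(A,b,t-|A'v|)\,dv=\int_{\mathbb R^n}V(A',0,t-|Ax-b|)\,dx.\tag{2.2}$$

**Proof.** For real numbers, $\max\{|\alpha+\beta|,|\alpha-\beta|\}=|\alpha|+|\beta|$. Hence $x+v$ and $x-v$ both lie in $P(A,b,t)$ exactly when $|Ax-b|\le t-|Av|$. The map $(x,v)\mapsto(x+v,x-v)$ multiplies volume by $2^n$, which gives (2.1). Both sides of (2.2) equal the volume of $\{(x,v):|Ax-b|+|A'v|\le t\}$. □

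For $I\in\mathcal I$ and $s>0$, the set $P(A,0,s)$ lies in the parallelepiped $\{x:|A_{I*}x|\le s_I\}$. Therefore
$$V(A,0,s)\le 2^n\,\Pi_I(s)/\delta_I.\tag{2.3}$$
Some of the tolerances occurring in (2.1) make this nearly an equality.

**Lemma 2.2** There is $I\in\mathcal I$ with the following property. For every $\eta>0$ there is $v$ such that $s=\mathbf 1-|Av|>0$ and
$$V(A,0,s)\ge(1-\eta)\,2^n\,\Pi_I(s)/\delta_I.$$

**Proof.** Choose faces $F_0\subset F_1\subset\dots\subset F_n$ of the polytope $P(A,0,\mathbf 1)$ with $\dim F_k=k$. Choose $v_k$ in the relative interior of $F_k$. The vectors $e_k=v_k-v_0$, $1\le k\le n$, form a basis. For small $\varepsilon>0$ the point
$$v=v_0+\sum_{k=1}^n\varepsilon^ke_k$$
is interior, so $s=\mathbf 1-|Av|>0$.

Change the signs of rows so that $Av_0\ge0$, and call $i$ *active* if $a_iv_0=1$. For active $i$ and small $\varepsilon$,
$$s_i=\sum_k\varepsilon^kc_{ik},\qquad c_{ik}:=-a_ie_k\ge0,\qquad c_{in}>0.$$
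Let $k(i)$ be the least $k$ with $c_{ik}>0$. For each $k$, some constraint is tight on $F_{k-1}$ but not at $v_k$. Its index $i_k$ is active, and $k(i_k)=k$. Put $I=\{i_1,\dots,i_n\}$. The matrix $(c_{i_kl})$ is triangular with positive diagonal, so $I\in\mathcal I$.

Substitute $x=\sum_k\varepsilon^ky_ke_k$. The constraints $|Ax|\le s$ become $|B_\varepsilon y|\le\mathbf 1$, where $(B_\varepsilon)_{ik}=\varepsilon^ka_ie_k/s_i$. As $\varepsilon\to0$, row $i$ of $B_\varepsilon$ tends to minus the $k(i)$th unit vector if $i$ is active, and to zero otherwise. Hence the volumes of
$$\{y:|B_\varepsilon y|\le\mathbf 1\}\quad\text{and}\quad\{y:|(B_\varepsilon)_{I*}\,y|\le\mathbf 1\}$$
both tend to $2^n$. Their ratio is the ratio of the two sides of (2.3). □

**Theorem 2.1** Let $A,A'\in\mathbb R^{m\times n}_n$ satisfy
$$|\det A_{I*}|\le|\det A'_{I*}|\quad\text{for all }I\in Q_{n,m}.\tag{2.4}$$
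Then $V(A',0,t)\le V(A,0,t)$ for all $t\in\mathbb R^m$.

**Proof.** Fix $m$ and $n$. Let $\gamma\ge1$ be the supremum of $V(A',0,\mathbf 1)/V(A,0,\mathbf 1)$ over *all* pairs satisfying (2.4).

*The supremum is attained.* Write $A=UR$ and $A'=U'R'$, where $U,U'$ have orthonormal columns. Put $\lambda=|\det R|/|\det R'|$. Condition (2.4) becomes
$$\lambda\,|\det U_{I*}|\le|\det U'_{I*}|\quad\text{for all }I.$$
Squaring and summing gives $\lambda\le1$. The triples $(U,U',\lambda)$ with $\lambda\ge0$ that satisfy these inequalities therefore form a compact set. The volume ratio is the continuous function $\lambda V(U',0,\mathbf 1)/V(U,0,\mathbf 1)$. Its maximum is at least $1$, so it is attained with $\lambda>0$, that is, by a pair of matrices of rank $n$.

Condition (2.4) is preserved when both matrices are multiplied on the left by the same element of $\mathcal D_m$. Hence every pair satisfying (2.4) obeys
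$$V(A',0,s)\le\gamma\,V(A,0,s)\tag{2.5}$$
for $s>0$, and by § 0.4 for all $s\in\mathbb R^m$. It remains to show that $\gamma\le1$.

*Equality propagates.* Let $A,A'$ attain $\gamma$, and write $W(s)=V(A,0,s)$ and $W'(s)=V(A',0,s)$. By Lemma 2.1 and (2.5),
$$\begin{aligned}
2^{-n}W'(\mathbf 1)^2&=\int W'(\mathbf 1-|A'v|)\,dv\ \le\ \gamma\int W(\mathbf 1-|A'v|)\,dv\\
&=\gamma\int W'(\mathbf 1-|Av|)\,dv\ \le\ \gamma^2\int W(\mathbf 1-|Av|)\,dv\ =\ 2^{-n}\gamma^2\,W(\mathbf 1)^2.
\end{aligned}$$
The two ends are equal, so the last inequality is an equality. Thus
$$W'(\mathbf 1-|Av|)=\gamma\,W(\mathbf 1-|Av|)$$
for almost all $v$, and by continuity for every $v$ with $|Av|<\mathbf 1$.

Take $I$ and $s$ from Lemma 2.2. Since $\delta_I'\ge\delta_I>0$, we may apply (2.3) to $A'$ and obtain
$$\gamma(1-\eta)\frac{2^n\Pi_I(s)}{\delta_I}\le\gamma W(s)=W'(s)\le\frac{2^n\Pi_I(s)}{\delta'_I}\le\frac{2^n\Pi_I(s)}{\delta_I}.$$
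As $\eta>0$ is arbitrary, $\gamma\le1$. □

For nonzero right-hand sides we need a standard solvability test. Define
$$\sigma_K(b,t)=\sum_{i\in K}\delta_{K\setminus\{i\}}\,t_i-\Delta_K,\qquad K\in Q_{n+1,m}.$$
The **slack vector** $\sigma(b,t)$ consists of $t_1,\dots,t_m$ and all the numbers $\sigma_K(b,t)$.

**Lemma 2.3** $P(A,b,t)\ne\emptyset$ if and only if $\sigma(b,t)\ge0$.

**Proof.** Necessity follows from (0.1). Conversely, suppose that $t\ge0$ and $P(A,b,t)=\emptyset$. By separation there is $y$ with $A^Ty=0$ and $y^Tb>|y|^Tt$.

The vector $y$ is a sum of null vectors of $A^T$ that have minimal support and agree with $y$ in sign [20]. Both sides of the inequality are additive over this sum, so we may assume that $y$ has minimal support. Deleting one index $j$ from the support leaves independent rows. Extend these to $I\in\mathcal I$, and put $K=I\cup\{j\}$. Then $y_K$ is proportional to the vector of signed maximal minors of $A_{K*}$, and the inequality gives $\sigma_K(b,t)<0$. □

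**Theorem 2.2** Let $A,A'\in\mathbb R^{m\times n}_n$, $b,b'\in\mathbb R^m$, and fix $1\le p<\infty$. The following are equivalent.

(a) $\delta_I\le\delta_I'$ for all $I\in Q_{n,m}$, and
$$\Delta_K\,\delta'_I\le\Delta'_K\,\delta_I\quad\text{whenever } I\in Q_{n,m},\ K\in Q_{n+1,m},\ I\subset K.\tag{2.6}$$

(b) $V(A',b',t)\le V(A,b,t)$ for all $t\in\mathbb R^m$.

(c) $\int\rho(|A'x-b'|)\,dx\le\int\rho(|Ax-b|)\,dx$ for every separable weight $\rho$.

(d) $\int e^{-\|M(A'x-b')\|_p^p}\,dx\le\int e^{-\|M(Ax-b)\|_p^p}\,dx$ for all $M\in\mathcal D_m$.

If $\mathcal I=\mathcal I'$, then (2.6) says that $|r^I|\le|r'^I|$ for all $I\in\mathcal I$.

**Proof.** The last sentence follows from (0.2).

*(a) ⟹ (b).* We first show that
$$P(A',b',s)\ne\emptyset\ \Longrightarrow\ P(A,b,s)\ne\emptyset.\tag{2.7}$$
Suppose the first set is nonempty, so that $s\ge0$. Let $\Delta_K>0$. Then $K$ contains some $I$ with $0<\delta_I\le\delta_I'$, and (2.6) gives $\Delta'_K>0$. By Lemma 2.3 and (2.6),
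$$1\le\sum_{i\in K}\frac{\delta'_{K\setminus\{i\}}}{\Delta'_K}\,s_i\le\sum_{i\in K}\frac{\delta_{K\setminus\{i\}}}{\Delta_K}\,s_i.$$
Thus $\sigma_K(b,s)\ge0$. This also holds when $\Delta_K=0$, so Lemma 2.3 gives (2.7).

Fix $t$ and $\varepsilon>0$. Let $R\ge0$ be the least constant such that
$$V(A',b',s)\le R\,V(A,b,s+\varepsilon\mathbf 1)\quad\text{for all }s\le t.$$
It is finite. Indeed, the left side is at most $V(A',b',t)$. When it is positive, (2.7) shows that $P(A,b,s+\varepsilon\mathbf 1)$ contains a translate of $P(A,0,\varepsilon\mathbf 1)$.

For $s\le t$ put $u=s+\varepsilon\mathbf 1$. By Lemma 2.1 and Theorem 2.1,
$$\begin{aligned}
2^{-n}V(A',b',s)^2&=\int V(A',b',s-|A'v|)\,dv\ \le\ R\int V(A,b,u-|A'v|)\,dv\\
&=R\int V(A',0,u-|Ax-b|)\,dx\ \le\ R\int V(A,0,u-|Ax-b|)\,dx\\
&=2^{-n}R\,V(A,b,u)^2.
\end{aligned}$$
By minimality $R\le\sqrt R$, so $R\le1$. Now take $s=t$ and let $\varepsilon\to0$.

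*(b) ⟹ (c) ⟹ (d).* The first implication follows from (0.3) and monotone convergence. The second is a specialization.

*(d) ⟹ (a).* Replace $M$ by $\theta M$, substitute $x/\theta$ for $x$, and let $\theta\to0$. This gives (d) with $b=b'=0$. Let $M$ have entries $1$ on $I$, and let its other entries decrease to $0$. Monotone convergence gives $c/\delta'_I\le c/\delta_I$, where $c=\int_{\mathbb R^n}e^{-\|y\|_p^p}dy$ and $c/0=\infty$. Hence $\delta_I\le\delta'_I$.

Next apply the original (d) to $\theta M$, raise both sides to the power $\theta^{-p}$, and let $\theta\to\infty$. The result is
$$\min_x\|M(Ax-b)\|_p\le\min_x\|M(A'x-b')\|_p.\tag{2.8}$$
Let $K=I\cup\{j\}$. We may assume $\delta'_I>0$, since otherwise (2.6) is trivial. Let $M$ have entries $k$ on $I$, $1$ at $j$, and $1/k$ elsewhere. Evaluation at $x'^I$ bounds the right side of (2.8) by $\Delta'_K/\delta'_I+o(1)$ as $k\to\infty$.

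Thus there are residuals of $Ax=b$ whose components in $I$ tend to zero, and whose $j$th components have modulus at most $\Delta'_K/\delta'_I+o(1)$. Substituting them in (0.1) gives (2.6). □

The next result is a counterpart, for volumes, of the independence of $p$ found in [19].

**Corollary 2.1** Let $A,A'\in\mathbb R^{m\times n}_n$ with $\mathcal I=\mathcal I'$. For every $1\le p\le\infty$,
$$\operatorname{cl}\left\{\frac{\operatorname{vol}\{x:\|MA'x\|_p\le1\}}{\operatorname{vol}\{x:\|MAx\|_p\le1\}}:\ M\in\mathcal D_m\right\}=\operatorname{conv}\left\{\frac{\delta_I}{\delta'_I}:\ I\in\mathcal I\right\}.$$

**Proof.** Multiplying $A'$ by a positive scalar scales both sides equally, so assume $\max_{I\in\mathcal I}\delta_I/\delta'_I=1$. For $p<\infty$,
$$\int e^{-\|MAx\|_p^p}\,dx=\Gamma(1+n/p)\operatorname{vol}\{x:\|MAx\|_p\le1\}.$$
Hence every volume ratio is at most $1$, by Theorem 2.2(d) if $p<\infty$ and by Theorem 2.1 if $p=\infty$. Interchanging $A$ and $A'$ gives the lower bound.

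If $M$ has entries $1$ on $I$ and its other entries tend to $0$, the ratio tends to $\delta_I/\delta'_I$. Since the ratio is continuous on the connected set $\mathcal D_m$, the result follows. □

Unlike the results of [3] and [19], Theorem 2.2 does not extend to all isotone norms.

**Example 2.1** Let $\|r\|=\max\{\frac12(|r_1|+|r_2|),\,|r_3|\}$ and
$$A=A'=(1,1,1)^T,\qquad b=(1,1,0)^T,\qquad b'=(-1,1,0)^T.$$
Condition (a) holds. However, $\{x:\|Ax-b\|\le1\}=[0,1]$ is shorter than $\{x:\|Ax-b'\|\le1\}=[-1,1]$.

For fixed $A$, the slacks that decide solvability also control the volume. We use the Prékopa–Leindler inequality (see [12]). It states that if $\alpha_k>0$, $\sum_k\alpha_k=1$, and nonnegative measurable functions on $\mathbb R^n$ satisfy $f(\sum_k\alpha_kv^k)\ge\prod_kf_k(v^k)^{\alpha_k}$ for all $v^k$, then $\int f\ge\prod_k(\int f_k)^{\alpha_k}$.

**Theorem 2.3** Let $A\in\mathbb R^{m\times n}_n$. Suppose that $P(A,b^k,t^k)\ne\emptyset$ and $\alpha_k>0$ for $k=1,\dots,N$. If
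$$\sigma(b,t)\ge\sum_k\alpha_k\,\sigma(b^k,t^k),\tag{2.9}$$
then
$$V(A,b,t)^{1/n}\ge\sum_k\alpha_k\,V(A,b^k,t^k)^{1/n}.$$

**Proof.** Terms of zero volume may be dropped, since their slack vectors are nonnegative. If no term remains there is nothing to prove. Both $\sigma$ and $V^{1/n}$ are positively homogeneous in $(b,t)$. After rescaling we may therefore assume that $V(A,b^k,t^k)=1$ and $\sum_k\alpha_k=1$. We must show $V(A,b,t)\ge1$.

Keep the right-hand sides fixed. Call $(s,s^1,\dots,s^N)$ *admissible* if $s^k\le t^k$ for all $k$ and (2.9) holds with $s,s^k$ in place of $t,t^k$. We have
$$\sigma(b,s-|Av|)=\sigma(b,s)-\sigma(0,|Av|),$$
and every component of $\sigma(0,|Av|)$ is convex in $v$. So admissibility is preserved on passing to
$$(s-|Av|,\ s^1-|Av^1|,\ \dots,\ s^N-|Av^N|),\qquad v=\sum_k\alpha_kv^k.\tag{2.10}$$

Fix $\varepsilon>0$, and let $R$ be the least constant such that
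$$\prod_kV(A,b^k,s^k)^{\alpha_k}\le R\,V(A,b,s+\varepsilon\mathbf 1)\tag{2.11}$$
for all admissible tuples. The left side is at most $1$. When it is positive, Lemma 2.3 gives $P(A,b,s)\neq\emptyset$. Hence $R\le1/V(A,0,\varepsilon\mathbf 1)<\infty$.

Apply (2.11) to the tuples (2.10), and then use the Prékopa–Leindler inequality and (2.1). This gives
$$\prod_kV(A,b^k,s^k)^{2\alpha_k}\le R\,V(A,b,s+\varepsilon\mathbf 1)^2.$$
Thus $R\le\sqrt R$, so $R\le1$. Apply (2.11) to $(t,t^1,\dots,t^N)$ and let $\varepsilon\to0$. □

**Remark 2.1** For $(b,t)=\sum_k\alpha_k(b^k,t^k)$, the conclusion follows from the Brunn–Minkowski inequality. Condition (2.9) is weaker, because it ignores the sign of each minor of each $(A,b^k)$. For log-concavity of lattice point counts in totally unimodular polytopes, see [16].

Lutwak [18] proved that a convex body $B$ contains a translate of $B'$ if every simplex containing $B$ does. If we also allow a reflection, chosen separately for each simplex, the volume inequality survives.

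**Corollary 2.2** Let $B,B'$ be convex bodies in $\mathbb R^n$. If every simplex containing $B$ contains a translate of $B'$ or of $-B'$, then $\operatorname{vol}B'\le\operatorname{vol}B$.

**Proof.** Let $h,h'$ be the support functions. For row vectors $u_0,\dots,u_n$ with sum zero, put
$$w(u)=\min\Big\{\sum_ih(u_i),\ \sum_ih(-u_i)\Big\},$$
and define $w'$ in the same way from $h'$. If the $u_i$ span $\mathbb R^n$, then $\{x:u_ix\le h(u_i)\text{ for all }i\}$ is a simplex containing $B$. The hypothesis gives $w'(u)\le\sum_ih(u_i)$. The same holds for $-u$, so $w'(u)\le w(u)$. By continuity this holds for all tuples with sum zero.

Given $A$ of rank $n$, define $b,t$ by $a_iB=[b_i-t_i,b_i+t_i]$, and $b',t'$ likewise from $B'$. Then $2t_i=w(a_i,-a_i,0,\dots,0)$. Also $\sigma_K(b,t)=w((y_ia_i)_{i\in K})$, where the $y_i$ are the signed maximal minors of $A_{K*}$. Hence $\sigma(b,t)\ge\sigma(b',t')$, and Theorem 2.3 gives
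$$\operatorname{vol}B'\le V(A,b',t')\le V(A,b,t).$$
Take as rows of $A$ the first $m$ terms of a dense sequence of unit vectors. As $m\to\infty$, the sets $P(A,b,t)$ decrease to $B$. □

## 3 A is real or complex, of full column-rank

In this section $A\in\mathbb F^{m\times n}_n$ and $b,b'\in\mathbb F^m$. The proof of (2.1) fails over $\mathbb C$, and we work from Lemma 1.1 instead.

For $F\in C_c^\infty(\mathbb R^m)$, $L\subset\{1,\dots,m\}$ and $c\in\mathbb F^m$, define
$$F_L=\Big(\prod_{i\in L}-\frac{\partial}{\partial s_i}\Big)F,\qquad H_L(b,c)=\frac1{\pi^n}\int_{\mathbb F^n}\int_{\mathbb C^n}F_L\big(|Ax-b|^2+|Az-c|^2\big)\,dz\,dx.$$
The auxiliary variable $z$ is complex even when $\mathbb F=\mathbb R$.

**Lemma 3.1** For every real-affine function $\ell:\mathbb F^n\to\mathbb R$,
$$\int\ell(x)\,F(|Ax-b|^2)\,dx=\sum_{I\in\mathcal I}\delta_I^2\,H_I(b,0)\,\ell(x^I).\tag{3.1}$$
Moreover, with $\Delta'_K$ formed from $(A,b')$,
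$$\int\big[F(|Ax-b|^2)-F(|Ax-b'|^2)\big]dx=\sum_{K\in Q_{n+1,m}}\big(\Delta_K'^{\,2}-\Delta_K^2\big)\int_0^1H_K\big(\sqrt{1-\tau}\,b,\sqrt\tau\,b'\big)\,d\tau.\tag{3.2}$$

**Proof.** We first verify both identities for $F(s)=e^{-d^Ts}$, $d>0$. Here $F_L=\Pi_L(d)F$. Use the notation of Lemma 1.1, and put $c_0=\int F(|Ax|^2)\,dx$. Completing squares gives
$$\int\ell(x)F(|Ax-b|^2)\,dx=c_0\,e^{-q(b)}\ell(x_D),\qquad H_L(b,c)=\frac{c_0\,\Pi_L(d)}{g}\,e^{-q(b)-q(c)}.$$
So (3.1) follows from the first two formulas of (1.2). By the third, the right side of (3.2) is
$$c_0\big(q(b')-q(b)\big)\int_0^1e^{-(1-\tau)q(b)-\tau q(b')}\,d\tau=c_0\big(e^{-q(b)}-e^{-q(b')}\big),$$
which is its left side.

Now let $F\in C_c^\infty(\mathbb R^m)$, and write
$$F(s)=e^{-\mathbf 1^Ts}\,G(e^{-s_1},\dots,e^{-s_m}).$$
The function $G$ is smooth with compact support in $(0,\infty)^m$, and we extend it by zero. Approximate $G$ by polynomials in $C^{n+1}([0,1]^m)$. This yields finite linear combinations $F^{(k)}$ of functions $e^{-d^Ts}$, $d>0$, such that
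$$|F^{(k)}_L(s)-F_L(s)|\le\varepsilon_k\,e^{-\mathbf 1^Ts}\qquad(s\ge0,\ |L|\le n+1),$$
with $\varepsilon_k\to0$. Both identities are linear in $F$, so they hold for $F^{(k)}$. Since $A$ has rank $n$, the displayed bound lets us pass to the limit in every integral. □

For $b=0$ and $\ell=1$, identity (3.1) is a dimensional reduction formula of the kind in [6], [13]. Identity (3.2) plays the part that Csikós's formula [9] plays in [5].

We apply the lemma to the following functions. Given $t\ge0$ and $\varepsilon>0$, choose $f_i\in C_c^\infty(\mathbb R)$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,t_i^2]$, and vanishes on $[t_i^2+\varepsilon,\infty)$. Put
$$F(s)=\prod_if_i(s_i).\tag{3.3}$$
Then every $H_L$ is nonnegative. As $\varepsilon\to0$, the function $F(|Ax-b|^2)$ tends to the indicator of $P(A,b,t)$, and dominated convergence applies.

**Theorem 3.1** Let $A=A'\in\mathbb C^{m\times n}_n$, $b,b'\in\mathbb C^m$ and $1\le p<\infty$. Then conditions (a)–(d) of Theorem 2.2, with integrals over $\mathbb C^n$, are equivalent. In particular,
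$$V(A,b',t)\le V(A,b,t)\ \text{ for all }t\quad\Longleftrightarrow\quad|r^I|\le|r'^I|\ \text{ for all }I\in\mathcal I.$$

**Proof.** If $K$ contains no member of $\mathcal I$, then $\Delta_K=\Delta_K'=0$. So (a) says that $\Delta_K\le\Delta'_K$ for all $K$. For the function (3.3), every term on the right of (3.2) is then nonnegative. Letting $\varepsilon\to0$ gives (b).

The implications (b) ⟹ (c) ⟹ (d) ⟹ (2.8) ⟹ (2.6) were proved in Theorem 2.2 by arguments valid over both fields. □

**Example 3.1** Take a connected graph, allowing parallel edges. Place its vertices at points $x_u\in\mathbb C$, with one vertex fixed at $0$. For each oriented edge $e=uv$ require
$$|x_u-x_v-b_e|\le t_e.$$
The basic subsystems are the spanning trees. The components of a basic residual outside its tree are the signed sums of $b$ around the fundamental cycles. Hence the volume of feasible placements cannot decrease if $b$ is changed so that no cycle sum increases in modulus.

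For two vertices joined by $m$ edges with the same orientation, the feasible set is an intersection of $m$ discs, and the cycle sums are the differences of their centres. This case is the theorem of [5].

We turn to the centroid. For $t>0$ and $I\in\mathcal I$, let $V_I$ be the volume of $\{x:|A_{I*}x-b_I|\le t_I\}$, a set with centre $x^I$. Write $AA_{I*}^{-1}=(\alpha_{ji})$, with columns indexed by $I$. Let $y_i$, $i\in I$, be independent random points, uniform on the spheres of radii $t_i$ about the origin of $\mathbb F\times\mathbb C$. Define
$$\omega_I=\operatorname{Prob}\Big\{\ \Big\|(r^I_j,0)+\sum_{i\in I}\alpha_{ji}\,y_i\Big\|_2\le t_j\ \text{ for all }j\notin I\ \Big\}.\tag{3.4}$$

**Theorem 3.2** Let $A\in\mathbb F^{m\times n}_n$ and $b\in\mathbb F^m$.

(a) Suppose that $t>0$, that $A$ has no zero row, and that the $m$ sets $\{x:|a_ix-b_i|\le t_i\}$ are distinct. Then
$$V(A,b,t)=\sum_{I\in\mathcal I}\omega_IV_I,\qquad\int_{P(A,b,t)}x\,dx=\sum_{I\in\mathcal I}\omega_IV_I\,x^I.$$

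(b) Without the assumptions in (a), let $\rho$ be a separable weight with $0<\int(1+\|x\|_2)\,\rho(|Ax-b|)\,dx<\infty$. Then
$$\bar x:=\frac{\int x\,\rho(|Ax-b|)\,dx}{\int\rho(|Ax-b|)\,dx}\in\mathcal C.$$
In particular, $\mathcal C$ contains the centroid of every $P(A,b,t)$ of positive volume.

**Proof.** (a) By (3.1) it suffices to show that $\delta_I^2H_I(b,0)\to\omega_IV_I$ for the functions (3.3). In the integral defining $H_I$, substitute
$$y_i=(a_ix-b_i,\ a_iz),\qquad i\in I.$$
The Jacobian is $\delta_I^{\kappa+2}$. For $j\notin I$, the pair $(a_jx-b_j,a_jz)$ becomes the vector $Y_j$ whose norm appears in (3.4). Thus
$$\delta_I^2H_I(b,0)=\delta_I^{-\kappa}\int\prod_{j\notin I}f_j(\|Y_j\|_2^2)\ \prod_{i\in I}\frac{-f_i'(\|y_i\|_2^2)}{\pi}\,dy_i.$$

The $i$th measure in the last product is rotation invariant, and its support shrinks to the sphere of radius $t_i$. Integrating over its second coordinate shows that its mass is $\int_{\mathbb F}f_i(|u|^2)\,du$. This tends to $2t_i$ if $\mathbb F=\mathbb R$, and to $\pi t_i^2$ if $\mathbb F=\mathbb C$. The product of these limits, times $\delta_I^{-\kappa}$, is $V_I$.

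The required limit therefore follows once we know that $\operatorname{Prob}\{\|Y_j\|_2=t_j\}=0$ for each $j\notin I$. Since $a_j\ne0$, some $\alpha_{ji}\neq0$. There are two cases.

- If $\alpha_{ji}y_i$ is the only nonzero term of $Y_j$, then $(a_j,b_j)=\alpha_{ji}(a_i,b_i)$. Since the two constraints are distinct, $\|Y_j\|_2=|\alpha_{ji}|t_i\ne t_j$.
- Otherwise $Y_j-\alpha_{ji}y_i$ is almost surely nonzero and is independent of $y_i$. Conditionally on it, $\|Y_j\|_2^2$ is a nonconstant affine function of a uniform point on a sphere, and has no atoms.

(b) Let $\ell$ be real-affine and nonnegative on $\mathcal C$. By (3.1) and (3.3), $\int_{P(A,b,t)}\ell\ge0$ for every $t\ge0$. For almost every $h$ in (0.3), the function $\ell$ is integrable on $\{x:|Ax-b|\in B_h\}$. Its integral there is nonnegative, by dominated convergence. Integrating over $h$ gives $\ell(\bar x)\ge0$. As this holds for every such $\ell$, we have $\bar x\in\mathcal C$. □

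**Remark 3.1** For real data, $\bar x$ is the flat-prior posterior mean, or Pitman estimator, in a linear model with independent errors of densities proportional to $\rho_i(|\cdot|)$. No log-concavity is needed. For $\rho(u)=e^{-\theta\|Mu\|_p^p}$ with $1<p<\infty$, it tends to the minimizer of $\|M(Ax-b)\|_p$ as $\theta\to\infty$. So the membership of these minimizers in $\mathcal C$ is a limiting case of (b).

Here too, an arbitrary isotone norm will not do.

**Example 3.2** Let $\|r\|=\max\{|r_1|,|r_2|,\frac12(|r_3|+|r_4|)\}$ and
$$A=\begin{pmatrix}1&0\\0&1\\1&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\0\\1\end{pmatrix}.$$
The basic solutions are $(0,0)$, $(1,0)$ and $(1,1)$. The set $\{x\in\mathbb R^2:\|Ax-b\|\le1\}$ is the square $[-1,1]^2$ cut by $x_2\le2x_1+1$. The triangle removed has area $1$ and centroid $(-\frac23,\frac13)$. The remainder therefore has centroid $(\frac29,-\frac19)\notin\mathcal C$.

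## 4 A is of full row-rank

In this section $A,A'\in\mathbb F^{m\times n}_m$ with $m<n$. Let $\mathcal J=\{J\in Q_{m,n}:\det A_{*J}\ne0\}$. The basic solution belonging to $J$ has $A_{*J}^{-1}b$ in the positions $J$ and zeros in the complementary positions $J^c$. Again $\mathcal C$ is the convex hull of the basic solutions.

Let $\xi$ be a random vector in $\mathbb F^n$ with density $\rho(|x|)$, where $\rho$ is a separable weight. In the real case, this means that its components are independent, with bounded symmetric unimodal densities. We use the following version of the density of $A\xi$:
$$\varphi_A(b)=|\det A_{*J}|^{-\kappa}\int_{Ax=b}\rho(|x|)\,dx_{J^c},\qquad J\in\mathcal J.\tag{4.1}$$
It does not depend on $J$. When the integral is positive and finite, normalizing its integrand defines the conditional distribution of $\xi$ given $A\xi=b$.

**Theorem 4.1** (a) Suppose that either $\mathbb F=\mathbb R$ and $\mathcal J=\mathcal J'$, or $\mathbb F=\mathbb C$ and $A=A'$. Then $\varphi_{A'}(b')\le\varphi_A(b)$ for every such $\xi$ if and only if
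$$|\det A_{*J}|\le|\det A'_{*J}|\quad\text{and}\quad|A_{*J}^{-1}b|\le|(A'_{*J})^{-1}b'|\qquad\text{for all }J\in\mathcal J.$$

(b) Over either field, $E[\xi\mid A\xi=b]\in\mathcal C$ whenever the conditional distribution is defined and has a finite first moment.

**Proof.** Let the columns of $N$ be a basis of the null space of $A$. The absolute maximal minors of $N$ are proportional to the complementary ones of $A$. Scale $N$ so that
$$|\det N_{J^c*}|=|\det A_{*J}|\quad\text{for all }J\in Q_{m,n}.$$
Fix $x^0$ with $Ax^0=b$. The solutions of $Ax=b$ are the vectors $Ny+x^0$, which are the residuals of the full column-rank system $Ny=-x^0$. Its basic residual for $I=J^c$ is the basic solution of $Ax=b$ for $J$. Moreover, (4.1) becomes
$$\varphi_A(b)=\int\rho(|Ny+x^0|)\,dy.$$

Make the same construction for $A',b'$. Sufficiency in (a) is then the implication (a) ⟹ (c) of Theorem 2.2 or Theorem 3.1. Necessity follows from (d) ⟹ (a) with $p=2$, by taking Gaussian $\xi$. Part (b) is the image of Theorem 3.2(b) under the affine map $y\mapsto Ny+x^0$. □

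For one real equation and log-concave densities, part (b) also follows from Efron's monotonicity theorem [10]; see [21].

**Example 4.1** Let $A$ be the node–arc incidence matrix of a connected graph containing a cycle, with one row deleted. Extend the demand $b$ to the deleted node so that its total is zero. The components of a basic solution on its spanning tree are the numbers $\pm\sum_{u\in S}b_u$, where $S$ is one side of a fundamental cut.

Suppose that
$$\Big|\sum_{u\in S}b_u\Big|\le\Big|\sum_{u\in S}b'_u\Big|\quad\text{for every set of nodes }S.$$
Apply Theorem 4.1 with $\xi$ uniform on $\{x:|x|\le t\}$. For all capacities $t>0$, the feasible flows with demand $b$ have at least the volume of those with demand $b'$, measured in the respective affine solution spaces. When that volume is positive, the average feasible flow with demand $b$ is a convex combination of its spanning tree flows. Both statements hold for real and for complex flows.

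## References

[1] T.W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities", *Proc. Amer. Math. Soc.* **6**(1955), 170–176.

[2] A. Ben-Israel, "A volume associated with $m\times n$ matrices", *Lin. Algeb. Appl.* **167**(1992), 87–111.

[3] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations", *Lin. Algeb. Appl.* **139**(1990), 165–170.

[4] L. Berg, "Three results in connection with inverse matrices", *Lin. Algeb. Appl.* **84**(1986), 63–77.

[5] K. Bezdek and R. Connelly, "Pushing disks apart – the Kneser–Poulsen conjecture in the plane", *J. Reine Angew. Math.* **553**(2002), 221–236.

[6] D.C. Brydges and J.Z. Imbrie, "Branched polymers and dimensional reduction", *Ann. of Math.* **158**(2003), 1019–1039.

[7] D. Burago and S. Ivanov, "Minimality of planes in normed spaces", *Geom. Funct. Anal.* **22**(2012), 627–638.

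[8] H. Busemann, "A theorem on convex bodies of the Brunn–Minkowski type", *Proc. Nat. Acad. Sci. U.S.A.* **35**(1949), 27–31.

[9] B. Csikós, "On the volume of the union of balls", *Discrete Comput. Geom.* **20**(1998), 449–461.

[10] B. Efron, "Increasing properties of Pólya frequency functions", *Ann. Math. Statist.* **36**(1965), 272–279.

[11] A. Eskenazis, P. Nayar and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities", *Ann. Probab.* **46**(2018), 2908–2945.

[12] R.J. Gardner, "The Brunn–Minkowski inequality", *Bull. Amer. Math. Soc.* **39**(2002), 355–405.

[13] T. Helmuth, "Dimensional reduction for generalized continuum polymers", *J. Stat. Phys.* **165**(2016), 24–43.

[14] M. Henk, A. Schürmann and J.M. Wills, "Ehrhart polynomials and successive minima", *Mathematika* **52**(2005), 1–16.

[15] C.G.J. Jacobi, "De formatione et proprietatibus determinantium", *J. Reine Angew. Math.* **22**(1841), 285–318.

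[16] J. Leake and M. Mohammadi Yekta, "Log-concavity and approximate counting for totally unimodular polytopes", arXiv:2609.39917.

[17] E.H. Lieb, "Gaussian kernels have only Gaussian maximizers", *Invent. Math.* **102**(1990), 179–208.

[18] E. Lutwak, "Containment and circumscribing simplices", *Discrete Comput. Geom.* **19**(1998), 229–235.

[19] J. Miao and A. Ben-Israel, "The geometry of basic, approximate, and minimum norm solutions of linear equations", *Lin. Algeb. Appl.* **216**(1995), 25–42.

[20] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969, 104–127.

[21] A. Saumard and J.A. Wellner, "Efron's monotonicity property for measures on $\mathbb R^2$", arXiv:1707.04472.
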